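# Statistical Positiveness of Non-Mercer Kernels Without Concentration Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernels derived from matching algorithms are well suited to object recognition, but they need not be Mercer kernels. To justify their use in Support Vector Machines, Boughorbel, Tarel and Fleuret bounded the probability that a random Gram matrix is not diagonally dominant, by means of a modified McDiarmid inequality. We prove their bound, with the same constants, in a few lines from Markov's inequality. The proof gives more than the original statement: the bound holds at all sufficiently small scales, under an explicit criterion, and whatever number is put in place of its quantile parameter. Counter examples then delimit the range in which the bound is valid.

## 1 Introduction

Training a Support Vector Machine (SVM) is a convex problem when the Gram matrix of the samples is positive semidefinite. Mercer kernels have this property on every training set. Kernels that compare images by matching their local features may not have it, although they often classify well.

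Boughorbel, Tarel and Fleuret [1] proposed to ask only that the Gram matrix be positive with high probability. Their main result is the Proposition of [1, §3.3]. It states that, for a suitable scale of the kernel, the probability that diagonal dominance fails is at most a weighted sum of two exponentials. Their argument starts from McDiarmid's inequality [7], derives a two-range variant of it, and applies this variant to the centered row sums of the matrix.

We show that none of these three steps is needed. One of the two exponentials always stays above a positive constant that does not depend on the scale. Meanwhile, the probability to be bounded tends to zero with the scale. These two facts make up the whole proof.

The setting is fixed in §2. Earlier work is discussed in §3, and the complete proof is given in §3.3. In §4, which that proof does not use, we examine how far the statement can be extended.

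## 2 Gram Matrices of Random Samples

### 2.1 Assumptions

Let $X_1,\dots,X_\ell$ be i.i.d. training samples, with $\ell\ge2$. As in [1], let $(K_\sigma)_{\sigma>0}$ be measurable kernels such that, for constants $0<k\le c$,

$$K_\sigma(x,x)=k,\qquad 0\le K_\sigma(x,y)\le c,\qquad \lim_{\sigma\to0}K_\sigma(x,y)=0\ \text{ for }x\ne y. \tag{1}$$

We write

$$n=\ell-1,\qquad M=nc,\qquad e_\sigma=E\,K_\sigma(X_1,X_2),\qquad \epsilon_\sigma=k-ne_\sigma .$$

By dominated convergence, $e_\sigma\to k\,P(X_1=X_2)$ as $\sigma\to0$. The proof in [1] uses $e_\sigma\to0$, so it tacitly assumes that the samples have *no ties*, that is, $P(X_1=X_2)=0$. We state this assumption explicitly. Without some restriction on ties the result is false (§4.2).

### 2.2 Diagonal Dominance

The Gram matrix $G=(K_\sigma(X_i,X_j))_{i,j}$ has off-diagonal row sums

$$f_i=\sum_{j\ne i}K_\sigma(X_i,X_j).$$

They are identically distributed, take values in $[0,M]$, and have mean $ne_\sigma$. The probability that $G$ is not diagonally dominant is

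$$p_d=P\{\exists i,\ f_i>k\}.$$

The link with positiveness is classical. For a symmetric kernel, the inequality $2|v_iv_j|\le v_i^2+v_j^2$ gives $v^\top Gv\ge\sum_i(k-f_i)v_i^2$. Hence $G$ is positive semidefinite if all $f_i\le k$, and positive definite if all $f_i<k$.

## 3 Bounds for Gram Matrices

### 3.1 Known Bounds

For $0<\eta<1$ and real $m$, define

$$B_\sigma(m)=\ell\left(\eta\exp\left\{\frac{-2\epsilon_\sigma^2}{n\,m^2}\right\}+(1-\eta)\exp\left\{\frac{-2\epsilon_\sigma^2}{n\,(M-m)^2}\right\}\right).$$

An exponential with a vanishing denominator is read as $0$. The result of [1] is that, for each $\eta$, there exists $\sigma$ such that

$$p_d\le B_\sigma(m_\sigma),\qquad\text{where } P(f_1<m_\sigma)=\eta. \tag{2}$$

This is inequality (5) of [1]. The equation for $m_\sigma$ may have several solutions or none, and our statements about $m_\sigma$ apply to every solution.

We know of no other proof of (2). The closest argument is that of De Plaen, Fanuel and Suykens [3, Proposition 2.4]. On a fixed set of distinct points, a squared exponential Gram matrix tends to the identity as $\sigma\to0$, so its eigenvalues are eventually positive. Feragen and Hauberg [4] discuss positiveness over ranges of scales for geodesic kernels, and ask for its probability. Luo, Huo and Mei [6] obtain diagonal dominance with high probability for particular kernels and data models.

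The idea that small scales make the matrix nearly diagonal is thus well known. We also take from [1] the union bound over the rows and the limit $e_\sigma\to0$. Markov's inequality appears there too, after the proof, to estimate $m_\sigma$. What we add is a uniform lower bound on $B_\sigma$, which makes these elementary facts sufficient for (2).

### 3.2 Concentration Inequalities

The modified McDiarmid inequality of [1] concerns a function $f$ of $\ell$ independent variables, with $0\le f\le M$ and $P(f<m)=\eta$ for some $0<m<M$. It asserts that, for $\epsilon>0$,

$$P\{f-Ef>\epsilon\}\le\eta\exp\left\{\frac{-2\epsilon^2}{\ell m^2}\right\}+(1-\eta)\exp\left\{\frac{-2\epsilon^2}{\ell(M-m)^2}\right\}.$$

This assertion is not correct. Let $f$ equal $0$ or $1$ with equal probabilities, and take $M=1$, $\eta=1/2$ and $\epsilon=1/4$. Every $m\in(0,1)$ is admissible. The left side is $1/2$, while the right side tends to $\frac12\exp\{-1/(8\ell)\}<\frac12$ as $m\to0$.

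Valid extensions of McDiarmid's inequality to functions that behave well only with high probability are given in [2, 5, 8]. We need none of them.

### 3.3 Statistical Positiveness From the First Moment

We recall the standard inequality that we use.

**Theorem.** *Markov's inequality.*
*If $Z\ge0$ is a random variable and $t>0$, then $P(Z\ge t)\le EZ/t$.*

We can now prove the main result.

**Proposition 1.** *Assume (1) and no ties, and let $0<\eta<1$. Then, for all sufficiently small $\sigma$,*

$$p_d\le B_\sigma(m)\qquad\text{for every real }m.$$

*In particular, (2) holds.*

*Proof.* Put $\gamma=\min(\eta,1-\eta)\exp\{-8/n\}>0$. Both $k$ and $ne_\sigma$ lie in $[0,M]$, so $|\epsilon_\sigma|\le M$. One of the numbers $m$ and $M-m$ is at least $M/2$, and the corresponding exponential in $B_\sigma(m)$ is then at least $\exp\{-8/n\}$. Therefore

$$B_\sigma(m)\ge\ell\gamma\qquad\text{for all }\sigma\text{ and }m. \tag{3}$$

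By the union bound and Markov's inequality,

$$p_d\le\sum_{i=1}^{\ell}P(f_i\ge k)\le\ell\,\frac{ne_\sigma}{k}. \tag{4}$$

Hence $p_d\le B_\sigma(m)$ as soon as $ne_\sigma\le\gamma k$. This holds for all sufficiently small $\sigma$, since $e_\sigma\to0$. □

The criterion $ne_\sigma\le\gamma k$ says explicitly which scales are small enough, and it involves only the mean of the kernel.

The practical conclusion of [1] follows from (4) alone, with no need to tune $\eta$ or to estimate $m_\sigma$. Given $\delta>0$, choose $\sigma$ with $e_\sigma\le\delta k/(\ell n)$. By §2.2, the Gram matrix of a symmetric kernel is then positive definite with probability at least $1-\delta$. For fixed $\eta$ and small $\sigma$, (4) is also sharper than (2), since its right side tends to zero while $B_\sigma$ stays above $\ell\gamma$.

## 4 Further Results

### 4.1 Prescribed Scales

The statement in [1] asserts the existence of a scale. If the argument given there were valid, it would yield (2) at every scale with $\epsilon_\sigma>0$. This stronger claim is false, but Markov's inequality proves it up to a factor very close to one.

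**Proposition 2.** *Assume (1) and $\ell\ge4$, with ties allowed. At every scale with $\epsilon_\sigma\ge0$,*

$$p_d\le\rho\,B_\sigma(m_\sigma),\qquad\text{where }\rho=\exp\left\{\frac{2}{n(n-1)^2}\right\}.$$

*Proof.* Write $m=m_\sigma$. We have $0\le\epsilon_\sigma\le k$ and $M\ge nk\ge3k$.

Suppose $m\le k$. The union bound gives $p_d\le\ell P(f_1\ge m)=\ell(1-\eta)$. Since $M-m\ge(n-1)k$, the second term of $B_\sigma(m)$ is at least $\ell(1-\eta)/\rho$, as required.

Suppose $m>k$. If $\eta\ge1/2$, the first term of $B_\sigma(m)$ is at least $\frac{\ell}{2}\exp\{-2/n\}$. If $\eta<1/2$, Markov's inequality gives $m\le ne_\sigma/(1-\eta)<2k$. Then $M-m>k$, and the second term is at least $\frac{\ell}{2}\exp\{-2/n\}$. In both cases, $B_\sigma(m)\ge2\exp\{-2/3\}>1\ge p_d$. □

For $\ell=100$, we have $\rho<1+3\cdot10^{-6}$. In general $\rho=1+2n^{-3}+O(n^{-4})$, and the following example shows that the term $2n^{-3}$ is optimal.

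Let the samples be uniform on $[0,1]$, with $k=c=1$, $n$ large and $q=n^{-6}$. For $x\ne y$, set

$$K_\sigma(x,y)=\frac2n\,\min(\sigma,1)\,\mathbb 1_{\{\min(x,y)\le q\}}.$$

Take $\sigma=1$. A sample in $[0,q]$ has row sum $2$, and if there is no such sample, all row sums vanish. Thus

$$p_d=1-(1-q)^\ell=\ell q\,(1+O(n^{-5})).$$

Take $m_\sigma=4/n$ and $\eta=P(f_1<4/n)$. We have $f_1\ge4/n$ exactly when $[0,q]$ contains $X_1$ or at least two other samples. Hence $1-\eta=q+O(n^2q^2)=q\,(1+O(n^{-4}))$. Also $1-4q\le\epsilon_\sigma\le1$.

The first exponential in $B_\sigma(m_\sigma)$ is therefore $O(\exp\{-n/8\})$, and the second is $1-2n^{-3}+O(n^{-5})$. It follows that

$$\frac{p_d}{B_\sigma(m_\sigma)}=1+2n^{-3}+O(n^{-4}).$$

For large $n$, (2) thus fails at this scale, although $\epsilon_\sigma>0$.

### 4.2 Samples With Ties

If ties are frequent, (2) can fail at every scale. Take $\ell=4$, $\eta=0.02$ and $K_\sigma(x,y)=\exp\{-(x-y)^2/(2\sigma^2)\}$, with $k=c=1$ and $M=3$. Let each sample be $0$ with probability $0.99$, and uniform on $[0,1]$ otherwise.

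If $X_1$ and at least two other samples are $0$, then $f_1>2$. So, for every $\sigma$,

$$P(f_1\le2)\le0.01+3(0.01)^2<\eta<1-0.99^4=P(f_1<3).$$

Given that at least one sample is drawn from the uniform part, $f_1$ has a continuous law. Hence $m_\sigma$ exists and lies in $(2,3)$. Since $e_\sigma\ge0.99^2$, we have $|\epsilon_\sigma|\ge1.94$, and

$$B_\sigma(m_\sigma)\le4\,(0.02+\exp\{-2.5\})<0.41<0.99^4\le p_d .$$

Rare ties, on the other hand, are harmless. Since $e_\sigma\ge kP(X_1=X_2)$, with equality in the limit, a scale with $\epsilon_\sigma>0$ exists exactly when $nP(X_1=X_2)<1$.

**Corollary.** *Assume (1), $\ell\ge4$ and $nP(X_1=X_2)<1$. Then, for each $0<\eta<1$, (2) holds for all sufficiently small $\sigma$.*

*Proof.* For small $\sigma$ we have $\epsilon_\sigma>0$. By the proof of Proposition 2, only the case $m_\sigma\le k$ needs attention, and in this case $B_\sigma(m_\sigma)\ge\ell(1-\eta)\exp\{-1/6\}$.

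Let $T$ be the event that two samples coincide. On $T$, at least two indices satisfy $f_i\ge k\ge m_\sigma$. The expected number of indices with $f_i\ge m_\sigma$ is $\ell(1-\eta)$, so $P(T)\le\ell(1-\eta)/2$. Outside $T$, all the $f_i$ tend to zero with $\sigma$, so $p_d\le P(T)+o(1)$. The result follows because $1/2<\exp\{-1/6\}$. □

## 5 Conclusion

The bound of Boughorbel, Tarel and Fleuret follows from Markov's inequality and from the fact that one of $m$ and $M-m$ is at least $M/2$. This proof keeps the original constants, gives an explicit condition on the scale, and removes the dependence on an incorrect lemma. The statistical positiveness of these kernels needs no concentration of the row sums, only a small mean.
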